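# How large must a library of cut-generating functions be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a rational right-hand side $f$ with denominator $t$. We bound the number of cut-generating functions needed to approximate Gomory's master cyclic group polyhedron of order $q$ within a fixed factor $\alpha$, as $q\to\infty$. It is $2^{\Omega(q)}$ for $\alpha<t+1$, it is $2^{o(q)}$ for $\alpha>t+1$, and it is $2^{q^{\Theta(1/\alpha)}}$ for $\alpha\ge 2t+32$. The lower bounds extend to parametric families of piecewise linear functions.

## 1 Introduction

For several decades, families of extreme functions for the Gomory–Johnson model [10] were found by hand, one at a time. Köppe and Zhou [15] showed that a computer can help find such families and prove the theorems about them. They proposed to rely on the "sheer quantity" of these theorems, and in a footnote they invited speculation on what a large, richly parametrized library could do for a solver.

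In this paper we ask how far that plan can go: *how many functions does it take to come within a given factor of all valid cuts?* We use the worst-case measure of Goemans [8]. The right-hand side $f$ is fixed and rational, and the coefficients of the row range over finer and finer grids $\frac1q\mathbb Z$. Since we allow every library, the answer does not depend on future progress in theorem discovery.

The strength of particular families has been studied before. The shooting experiments of Gomory, Johnson and Evans [11] suggest that few facets of a group polyhedron matter. Shim, Chopra and Cao [19] gave a worst-case analysis of strong knapsack facets. For continuous corner polyhedra with $n$ rows, Averkov, Basu and Paat [1], continuing [3], showed that lattice-free sets with at most $n+1$ facets achieve the factor $\mathrm{Flt}(n)4^{n-1}t$. Here $\mathrm{Flt}(n)$ is the flatness constant and $t$ is the denominator of $f$; see also [4]. Faenza and Sanità [7] bounded from below the number of inequalities that approximate 0/1 knapsack polytopes. We know of no earlier determination of the number needed for a constant factor in the group problem with fixed $f$.

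We find a sharp threshold at the factor $t+1$. Below it, exponentially many functions are necessary, and above it subexponentially many suffice. For large constant factors $\alpha$, the number is $2^{q^{\Theta(1/\alpha)}}$. The matching upper bound is the main work of the paper. It also shows that the best factor attainable with $2^m$ functions is $\Theta(\log q/\log m)$, for fixed $f$ and $(\log q)^{156}\le m\le q$.

Several of our tools are borrowed. We compress functions by sampling their Fourier expansions, a method due to Maurey and, in the Boolean setting, to Bruck and Smolensky [5]. The use of a removal lemma to cover many sets by few follows Green's treatment of sum-free sets [12]. Stopping a growing ball when its growth slows goes back to Awerbuch [2]. The known decompositions of general directed graphs by ball growing lose a factor $\log\log q$ [13, 18], which is too much for a constant-factor result. Our argument uses the group structure to avoid this loss.

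## 2 The Gomory–Johnson model on a grid

Let $G=\frac1q\mathbb Z/\mathbb Z$, and let $f\in G\setminus\{0\}$ have denominator $t$. A *solution* is a function $y\colon G\to\mathbb Z_+$ with
$$\sum_{r\in G} y(r)\,r=f .$$
It has $|y|=\sum_r y(r)$ *terms*. The convex hull $R$ of the solutions is the master cyclic group polyhedron. A function $\pi\colon G\to\mathbb R_+$ is *valid* if $\langle\pi,y\rangle\ge1$ for all solutions. We write $\log$ for $\log_2$.

We use the following facts from Gomory [9]. The polyhedron $R$ is described by $y\ge0$ and the inequalities of the valid functions. Below every valid function lies a *minimal* one. Minimal functions are subadditive, take values in $[0,1]$, and satisfy $\pi(0)=0$ and $\pi(f)=1$.

Every vertex $y$ of $R$ satisfies $\prod_r(1+y(r))\le q$. Otherwise two distinct integer vectors $0\le u,v\le y$ have the same sum in $G$, and $y\pm(u-v)$ are solutions. Hence validity need only be checked on solutions with
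$$|y|<q\quad\text{and}\quad|\operatorname{supp}y|\le\log q.\tag{1}$$

A *library* $\mathcal L$ is a set of valid functions. Put
$$P(\mathcal L)=\{y\ge0:\langle\pi,y\rangle\ge1\text{ for all }\pi\in\mathcal L\}.$$
The *gap* of $\mathcal L$ is the least $\alpha\ge1$ with $\alpha P(\mathcal L)\subseteq R$, or $\infty$ if there is none. Let $N(\alpha)=N_{q,f}(\alpha)$ be the least size of a library with gap at most $\alpha$.

**Observation 2.1.**

(i) Suppose that for every minimal $\pi$ some $\pi'\in\mathcal L$ satisfies $\pi'\le\alpha\pi$. Then the gap is at most $\alpha$.

(ii) Suppose that $y\in P(\mathcal L)$ and that every solution supported in $\operatorname{supp}y$ has at least $h$ terms. Then the gap is at least $h/|y|$.

*Remark 2.2.* Nothing is lost by working on the grid. Minimal functions on $G$ interpolate to minimal functions for $R_f(\mathbb R,\mathbb Z)$ [10]. Those with rational values are restrictions of continuous two-slope extreme functions [16, Theorem 1.8]. So, with an arbitrarily small increase of the gap, a finite library may be taken to consist of such extreme functions.

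## 3 Theorems on the size of libraries

**Theorem 3.1.** *Fix $f\in\mathbb Q\setminus\mathbb Z$ with denominator $t$, fix $\alpha\ge1$, and let $q\to\infty$ through the multiples of $t$.*

(a) *If $\alpha<t+1$, then $\log N(\alpha)=\Omega(q)$.*

(b) *If $\alpha>t+1$, then $\log N(\alpha)=o(q)$.*

**Theorem 3.2.** *Let $q\ge2$, and let $f\in G\setminus\{0\}$ have denominator $t$.*

(a) *For every $\alpha\ge1$,*
$$\log N(\alpha)\ge\tfrac1{18}\,q^{1/(4\alpha)}-3 .$$

(b) *For every integer $k\ge1$ and $\alpha=t+16k$,*
$$\log N(\alpha)\le\max\{q^{1/k},\ \alpha^2\log q\}^{52}.$$

**Corollary 3.3.** *Fix $f$ with denominator $t$, and let $q$ be a sufficiently large multiple of $t$.*

(a) *For fixed $\alpha\ge2t+32$ we have $q^{1/(5\alpha)}\le\log N(\alpha)\le q^{1664/\alpha}$.*

(b) *For $(\log q)^{156}\le m\le q$, the least gap of a library with at most $2^m$ functions is $\Theta(\log q/\log m)$.*

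*Proof.* Both lower bounds follow from Theorem 3.2(a). For the upper bound in (a), take $k=\lfloor(\alpha-t)/16\rfloor\ge\alpha/32$. For (b), take $k=\lceil52\log q/\log m\rceil$ and note that $t+16k\le\log q$ for large $q$. ∎

*Remark 3.4.* The proof of Theorem 3.2(b) works in every finite abelian group of order $q$, with $t$ the order of $f$. It therefore covers multi-row master problems too. We have not optimized the exponents, and we do not decide the case $\alpha=t+1$. Our libraries depend on $q$, and we claim no efficient separation algorithm for them.

## 4 Lower bounds from random rows

For valid $\pi$, the truncation $\pi^*=\min\{\pi,1\}$ is valid too. In particular,
$$\pi^*(r)+\pi^*(f-r)\ge1.\tag{2}$$

*Proof of Theorem 3.1(a).* After an automorphism of $G$, we have $f=1/t$. Choose $0<\varepsilon\le\frac13$ with $(t+1)\frac{1-\varepsilon}{1+\varepsilon}>\alpha$. The grid points in the interval $\bigl(\frac{1-\varepsilon}{2t},\frac{1+\varepsilon}{2t}\bigr)$ include $p\ge\frac{\varepsilon q}{2t}-1$ disjoint two-element sets $\{r,f-r\}$. Form $S$ by choosing one element from each, uniformly and independently.

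Consider a solution supported in $S$, and add its terms as real numbers. One term gives less than $1/t$, and three or more give more than $1/t$. Two terms cannot give $1/t$, by the construction of $S$. So the sum is at least $1+1/t$, and there are at least $2(t+1)/(1+\varepsilon)$ terms.

By (2) and Hoeffding's inequality, the average of $\pi^*$ on $S$ is below $(1-\varepsilon)/2$ with probability at most $e^{-p\varepsilon^2/2}$. If $|\mathcal L|<e^{p\varepsilon^2/2}$, some $S$ avoids this event for all $\pi\in\mathcal L$. Spreading the mass $2/(1-\varepsilon)$ uniformly on $S$ then gives a point of $P(\mathcal L)$. By Observation 2.1(ii), the gap exceeds $\alpha$. ∎

*Proof of Theorem 3.2(a).* Let $\mathcal L$ be a finite library with gap at most $\alpha$. Put
$$m=\max\{3,\lceil\log|\mathcal L|\rceil\},\qquad p=8m,\qquad h=\lfloor\log q/\log(18m)\rfloor .$$
Draw $r_1,\dots,r_p\in G$ uniformly and independently. By (2) and Hoeffding's inequality, the probability that some $\pi\in\mathcal L$ has average below $\frac14$ on this sample is at most $2^me^{-m}<\frac12$.

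A given nonzero $u\in\mathbb Z_+^p$ with $|u|\le h$ satisfies $\sum u_ir_i=f$ with probability at most $h/q$, because $G$ is cyclic. The probability that some such $u$ does so is at most
$$h(p+1)^h/q\le(18m)^h/(2q)\le\tfrac12 .$$

Fix a sample that avoids both events, and put mass $4/p$ on each $r_i$. Observation 2.1(ii) gives $4\alpha\ge h+1>\log q/\log(18m)$. The claim follows since $m\le\log|\mathcal L|+3$. ∎

## 5 Crossing the threshold by arithmetic removal

Expand a function on $G$ in characters as $\phi=\sum_\chi\hat\phi(\chi)\chi$, and put $\|\phi\|=\sum_\chi|\hat\phi(\chi)|$. By Parseval's identity and the Cauchy–Schwarz inequality, all $X,Y\subseteq G$ satisfy
$$\bigl\|\,r\mapsto|(X+r)\cap Y|\,\bigr\|\le\sqrt{|X||Y|}.\tag{3}$$

**Lemma 5.1** (cf. [5]). *For $\Lambda\ge1$ there is a list of at most $2^{23\Lambda^2\log^2(8q)}$ functions such that every real $\phi$ with $\|\phi\|\le\Lambda$ is uniformly within $\frac12$ of a member of the list.*

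*Proof.* The function $\phi$ is the expectation of $2\Lambda\xi$ for a suitable random $\xi$ among the functions $0,\pm\operatorname{Re}\chi,\pm\operatorname{Im}\chi$. Average $s=\lceil32\Lambda^2\ln(4q)\rceil$ independent copies. By Hoeffding's inequality, the error at a given point exceeds $\frac12$ with probability at most $1/(2q)$. So one of the at most $(4q+1)^s$ possible averages works at every point. ∎

We need Green's removal lemma [12, Theorem 1.5]. For $n\ge2$ and $\eta>0$ there is $\rho\in(0,\frac12)$ with the following property. Suppose that $a_0+\dots+a_n=0$ has at most $2\rho q^n$ solutions with $a_i\in A_i\subseteq G$. Then all of them can be destroyed by deleting at most $\eta q$ elements from each $A_i$.

**Lemma 5.2.** *Fix $n\ge2$. There is a family of $2^{o(q)}$ subsets of $G$ with the following property. Every $S\subseteq G$ lies in a member $C$ such that, for each $x\in C$, the element $nx$ is a sum of $n$ elements of $S$.*

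*Proof.* Fix a small $\eta>0$ and take $\rho$ as above. Let $\phi(z)$ be $q^{1-n}$ times the number of ordered representations of $z$ as a sum of $n$ elements of $S$. Then $\|\phi\|=\sum_\chi|\hat 1_S(\chi)|^n\le1$. Lemma 5.1, applied to $\phi/(2\rho)$, gives a function $\tilde\phi$ within $\rho$ of $\phi$, from a list of size $2^{O(\log^2q)}$. Put
$$X=\{x\in S:\phi(nx)\le2\rho\},\qquad C=X\cup\{x:\tilde\phi(nx)>\rho\}.$$
Then $S\subseteq C$, and $\phi(nx)>0$ for all $x\in C$.

Apply the removal lemma with $A_0=\{-nx:x\in X\}$ and $A_1=\dots=A_n=X$. The solutions $(-nx,x,\dots,x)$ must be destroyed, and $x\mapsto nx$ is at most $n$-to-one. Hence $|X|\le2n\eta q$. So there are at most $2^{(H(2n\eta)+o(1))q}$ possible sets $C$, where $H$ is the binary entropy. Since $\eta$ is arbitrary, the lemma follows. ∎

We also use a standard consequence of Kneser's theorem [14]: if $0\in A$ and $|A+A|<\frac32|A|$, then $A+A$ is a subgroup.

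*Proof of Theorem 3.1(b).* Put $n=t+1$ and fix a positive integer $b$ with $2^{1/b}n<\alpha$. Let $\pi$ be minimal. For $0\le i\le I=\lceil2b\log q\rceil$, put
$$w_i=2^{-i/b},\qquad S_i=\{r:\pi(r)\le w_i\}.$$
Let $D_1\supsetneq D_2\supsetneq\cdots$ be the distinct sets among the $S_i$. We claim that
$$|D_a|\ge\tfrac32|D_{a+3b}|\quad\text{whenever }D_{a+3b}\text{ exists.}\tag{4}$$

Let $i$ be the last index with $S_i=D_{a+b}$. Then $S_{i-b}\subseteq D_a$ and $A:=S_{i+2b}\supseteq D_{a+3b}$. By subadditivity, $A+A\subseteq S_{i+b}\subseteq S_{i+1}$. If (4) fails, then $A+A$ is a subgroup. Take $x\in S_i\setminus S_{i+1}$. The disjoint sets $A+A$ and $x+A+A$ both lie in $S_{i-b}$. Thus $|D_a|\ge2|A|$, a contradiction.

Fix $0<\gamma<\frac12$. If $|S_i|\le\gamma q$, put $C_i=S_i$. Otherwise let $C_i$ be given by Lemma 5.2, with the same choice for equal sets. We count the sequences $(C_i)$ that arise as $\pi$ varies.

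- The indices at which $S_i$ changes can be chosen in $2^I$ ways.
- By (4), boundedly many $D_a$ have more than $\gamma q$ elements. They contribute $2^{o(q)}$ choices.
- The largest remaining $D_a$ can be chosen in at most $2^{H(\gamma)q}$ ways.
- Each later $D_a$ is a subset of its predecessor. By (4), these predecessors have total size at most $9b\gamma q$.

So there are at most $2^{(H(\gamma)+9b\gamma+o(1))q}$ sequences.

Let $i(r)$ be the largest $i$ with $r\in C_i$; it exists because $C_0=G$. Define
$$\pi'(r)=\frac{n\,w_{i(r)}}{1-n/q}\ \text{ if }i(r)<I,\qquad\pi'(r)=0\ \text{ if }i(r)=I .$$
By construction, $\pi(nr)\le nw_{i(r)}$. Since $nf=f$, every solution $y$ satisfies
$$\sum_r y(r)\,nw_{i(r)}\ge\sum_r y(r)\,\pi(nr)\ge\pi(f)=1 .$$
If $|y|<q$, the terms with $i(r)=I$ contribute at most $n/q$ to the left side. Hence $\pi'$ is valid by (1).

If $i(r)<I$, then $r\notin S_{i(r)+1}$, so $w_{i(r)}<2^{1/b}\pi(r)$. Thus $\pi'\le\alpha\pi$ for large $q$. By Observation 2.1(i), $\log N(\alpha)\le(H(\gamma)+9b\gamma+o(1))q$. Now let $\gamma\to0$. ∎

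## 6 Rejecting many shortcuts by one test

We turn to Theorem 3.2(b). Fix $k$ and put
$$\alpha=t+16k,\qquad g=\lfloor\log q\rfloor,\qquad L=\alpha g,\qquad M=(\alpha-1)L,$$
$$K=q^{1/k},\qquad B=\max\{K,\alpha^2\log q\},\qquad\delta=B^{-12}.$$
Then $B\ge324$, and $B$ is at least each of $K$, $M+1$, $L+1$, $g+1$, $k+1$, $t$ and $\log(8q)$.

Let $\pi$ be minimal and put $\omega=\lceil M\pi\rceil$. This function is subadditive, takes values in $\{0,\dots,M\}$, and satisfies $\omega(0)=0$ and $\omega(f)=M$.

A *step* is a pair $(r,w)\in G\times\{0,\dots,L\}$. It is *true* if $\omega(r)\le w$. A *shortcut* is a sequence $c$ of $g$ steps $(r_i,w_i)$ with
$$\sum_i r_i=f,\qquad\sum_i w_i\le L .$$
Every shortcut contains a step that is not true. We want to expose such steps by functions that have short descriptions.

A *test* is a real function $D$ on the steps such that $D\le0$ on all true steps and $\|D(\cdot,w)\|\le B^{17}$ for every $w$. It *rejects* a shortcut if $D>1$ on one of its steps.

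**Proposition 6.1.** *For every probability distribution $\nu$ on the shortcuts, some test rejects a set of measure greater than $\delta$.*

For the rest of this section, suppose that $\nu$ is a counterexample. We shall find a set $V=-V$ whose elements have average cost $O(kL)$ modulo $f$, and on which adding $f$ usually costs at most $L$. This will contradict $\omega(f)=M$. To bound the cost of $V$, we construct a second set $U$ and estimate the average cost of $u+v$ in two ways.

All random elements of sets below are uniform and independent of $c\sim\nu$.

### 6.1 Windows

For a shortcut $c$, let $p_i=r_1+\dots+r_i$, so that $p_0=0$ and $p_g=f$. Put
$$Q(c)=\{p_i-p_j:0\le i,j\le g\}.$$
This set is symmetric and contains every $r_i$.

Call $F\colon G\to\{0,\dots,M\}$ *Lipschitz* if $F(x+r)\le F(x)+\omega(r)$ for all $x,r$. Define
$$\bar\omega(x)=\min_{s\in\mathbb Z}\omega(x+sf),\qquad\bar\omega_x=\bar\omega(x+\cdot).$$
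All translates of $\omega$ and of $\bar\omega$ are Lipschitz.

A *window* is a pair of sets $\emptyset\ne A\subseteq A^+\subseteq G$ with $|A^+|\le K|A|$. For a window, put
$$\lambda_A(c)=\Pr_{z\in A}\,[\,z+Q(c)\not\subseteq A^+\,],\qquad h_A(x)=\mathbb E_{z\in A}\,\bar\omega(x+z).$$

For any $F\colon G\to\{0,\dots,M\}$ and any relation $\mathcal R$ on $\{0,\dots,M\}$, consider the function
$$r\longmapsto\Pr_{z\in A}\bigl[\,z+r\in A^+\text{ and }(F(z),F(z+r))\in\mathcal R\,\bigr].\tag{5}$$
Splitting $A$ by the value of $F$ and applying (3) bounds its norm by $(M+1)\sqrt K$. So both (5) and its complementary probability have norm at most $B^2$.

Call $z\in A$ *regular for $(F,c)$* if $z+Q(c)\subseteq A^+$ and
$$F(z+p_i-p_j)\le F(z+p_{i-1}-p_j)+w_i\qquad(1\le i\le g,\ 0\le j\le g).\tag{6}$$

**Lemma 6.2.** *Let $(A,A^+)$ be a window.*

(i) *Let $F$ be Lipschitz. For all $c$ outside a set of measure at most $\delta$, the fraction of $z\in A$ that are not regular for $(F,c)$ is at most $\lambda_A(c)+\delta$.*

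(ii) *If $z$ is regular for $(\bar\omega_x,c)$, then $|\bar\omega_x(z+p)-\bar\omega_x(z)|\le L$ for all $p\in Q(c)$.*

(iii) *If at most a fraction $1/B$ of $A$ is not regular for $(\bar\omega_x,c)$, then $|h_A(x+p)-h_A(x)|\le2L$ for all $p\in Q(c)$.*

*Proof.* (i) Define
$$D(r,w)=\frac{B^3}{\delta}\Pr_{x\in A^+}\bigl[\,x+r\in A^+\text{ and }F(x+r)>F(x)+w\,\bigr].$$
This vanishes on true steps. By the bound on (5) for the window $(A^+,A^+)$, it is a test. Suppose that it does not reject $c$. For each pair $(i,j)$, at most $\delta|A^+|/B^3\le\delta|A|/B^2$ points $z$ satisfy $z+Q(c)\subseteq A^+$ and violate (6). There are $g(g+1)\le B^2$ pairs.

(ii) Fix $j$ and consider the values $\bar\omega_x(z+p_i-p_j)$ for $i=0,\dots,g$. The first equals the last, because $\bar\omega_x$ has period $f$. By (6), the increases along this cyclic sequence total at most $L$. So any two of its values differ by at most $L$, and the value at $i=j$ is $\bar\omega_x(z)$.

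(iii) Average (ii) over $z$. The irregular points contribute at most $M/B\le1\le L$. ∎

### 6.2 A smallest symmetric window

A *chain of level $n\in\mathbb Z_+$* consists of a set $\mathcal G$ of shortcuts and symmetric sets $V_0\subseteq\dots\subseteq V_k\subseteq G$ containing $0$, such that $\nu(\mathcal G)\ge1-18nB^{-4}$ and
$$\nu\{c\in\mathcal G:v+Q(c)\not\subseteq V_{s+1}\}\le2n\delta\qquad(0\le s<k,\ v\in V_s).\tag{7}$$
Taking all shortcuts and $V_s=G$ gives a chain of level $0$. Choose a level and a chain that minimize
$$\frac nB+\sum_{s=0}^k\ln|V_s|.\tag{8}$$
Then $n\le B(k+1)\ln q\le B^3$, and so $\nu(\mathcal G)\ge\frac12$.

Since $K^k=q$, some $s_0<k$ makes $(V,V^+)=(V_{s_0},V_{s_0+1})$ a window. Put $\beta=3B^{-9}$. By (7) and Lemma 6.2(i), every Lipschitz $F$ satisfies
$$\Pr_{c,\ v\in V}[\,c\in\mathcal G\text{ and }v\text{ is not regular for }(F,c)\,]\le2n\delta+2\delta\le\beta.\tag{9}$$
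Markov's inequality and Lemma 6.2(iii) then give, for every $x\in G$,
$$\nu\{c\in\mathcal G:h_V(x+p)<h_V(x)-2L\text{ for some }p\in Q(c)\}\le B\beta.\tag{10}$$

### 6.3 A cheap window

Define nested sets, each containing $0$, by
$$U_a=\{x:\bar\omega(x)\le aL\ \text{ and }\ h_V(x)\ge h_V(0)-2aL\}\qquad(a\in\mathbb Z_+).$$
Fix an even $a\le2k-2$ for which $(U,U^+)=(U_a,U_{a+2})$ is a window. Again it exists because $K^k=q$.

**Lemma 6.3.** $\ \mathbb E_c[1_{\mathcal G}(c)\,\lambda_U(c)]\le9B^{-5}$.

*Proof.* Define
$$T_x(r)=\Pr_{v\in V}\bigl[\,v+r\notin V^+\text{ or }\bar\omega_x(v+r)<\bar\omega_x(v)-L\,\bigr],\qquad T(r)=\mathbb E_{x\in U_{a+1}}T_x(r),$$
$$T'(r,w)=\Pr_{x\in U_{a+1}}\bigl[\,x+r\notin U^+\text{ or }\bar\omega(x+r)>\bar\omega(x)+w\,\bigr].$$
The pair $(U_{a+1},U^+)$ is also a window. By the bound on (5), both $T$ and $T'(\cdot,w)$ have norm at most $B^2$.

Let $(r,w)$ be true and $x\in U_{a+1}$. Then $\bar\omega(x+r)\le\bar\omega(x)+w\le(a+2)L$. If moreover $T_x(r)\le1/B$, then
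$$h_V(x+r)\ge h_V(x)-L-M/B\ge h_V(x)-2L,$$
and so $x+r\in U^+$. By Markov's inequality, $T'(r,w)\le B\,T(r)$. Therefore $(T'-BT)/\delta$ is a test.

Since $r_i\in Q(c)$, Lemma 6.2(ii) and (9) give $\mathbb E_c[1_{\mathcal G}\max_iT(r_i)]\le\beta$. The test just constructed rejects measure at most $\delta$, and $T'\le1$. Hence
$$\mathbb E_c\bigl[1_{\mathcal G}\max_iT'(r_i,w_i)\bigr]\le B\beta+2\delta\le2B\beta.\tag{11}$$

Now take $u\in U$ and a shortcut $c$, and write $x_{ij}=u+p_i-p_j$. Call $(i,j)$ *faulty* if
$$x_{i-1,j}\in U_{a+1}\quad\text{and}\quad\bar\omega(x_{ij})>\bar\omega(x_{i-1,j})+w_i .$$
For fixed $c,i,j$, this happens for at most a fraction $K\,T'(r_i,w_i)$ of the points $u$.

Suppose that no pair is faulty and that $h_V(u+p)\ge h_V(u)-2L$ for all $p\in Q(c)$. Then every $x_{ij}$ satisfies the second condition in the definition of $U_{a+1}$. To check the first, fix $j$ and start from $x_{jj}=u$. Follow the steps $j+1,\dots,g$, pass from $x_{gj}$ to $x_{0j}$, and follow the steps $1,\dots,j$. The passage does not change $\bar\omega$, and step $i$, taken from a point of $U_{a+1}$, raises $\bar\omega$ by at most $w_i$. By induction, every point visited has $\bar\omega\le aL+L$ and lies in $U_{a+1}$. Thus $u+Q(c)\subseteq U^+$.

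By (10) and (11), we conclude that
$$\mathbb E_c[1_{\mathcal G}\lambda_U]\le B\beta+g(g+1)K\cdot2B\beta\le3B^4\beta=9B^{-5}.\qquad∎$$

### 6.4 Comparing the two windows

*Proof of Proposition 6.1.* Put $\mathcal G'=\{c\in\mathcal G:\lambda_U(c)\le1/(2B)\}$. By Lemma 6.3, $\nu(\mathcal G\setminus\mathcal G')\le18B^{-4}$. By Lemma 6.2(i) and (iii), every $x\in G$ satisfies
$$\nu\{c\in\mathcal G':|h_U(x+p)-h_U(x)|>2L\text{ for some }p\in Q(c)\}\le\delta .$$
Apply this at $x=v$ and $x=-v$, and recall that $Q(c)$ is symmetric. It follows that $\mathcal G'$ and the sets
$$V'_s=\bigl\{v\in V_s:\max\{h_U(v),h_U(-v)\}\le h_U(0)+2sL\bigr\}$$
form a chain of level $n+1$. By the minimality of (8),
$$|V'_{s_0}|\ge e^{-1/B}|V|\ge(1-1/B)|V| .$$

Since $h_U(0)\le aL$ and $h_U\le M\le B$, we obtain
$$\mathbb E_{u\in U,\,v\in V}\,\bar\omega(u+v)=\mathbb E_v\,h_U(v)\le aL+2s_0L+1 .$$
On the other hand, the definition of $U$ gives
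$$\mathbb E_{u\in U,\,v\in V}\,\bar\omega(u+v)=\mathbb E_u\,h_V(u)\ge h_V(0)-2aL .$$
Using $a\le2k-2$, $s_0\le k-1$ and $V=-V$, we find
$$\mathbb E_v\,\bar\omega(v)=\mathbb E_v\,\bar\omega(-v)=h_V(0)\le(8k-7)L.\tag{12}$$

It remains to return from $\bar\omega$ to $\omega$. If $v$ is regular for $(\omega(sf+\cdot),c)$, then (6) with $j=0$ yields
$$\omega(v+(s+1)f)\le\omega(v+sf)+L.\tag{13}$$
This inequality does not involve $c$. By (9) and $\nu(\mathcal G)\ge\frac12$, it fails for at most a fraction $2\beta$ of $V$. So it holds for all $s$ simultaneously outside a fraction $2t\beta\le1/B$ of $V$.

For such $v$, we have $\omega(v+sf)\le\bar\omega(v)+(t-1)L$ for every $s$. Choose $s$ with $\omega(-v+(1-s)f)=\bar\omega(-v)$. Subadditivity gives
$$M=\omega(f)\le\bar\omega(v)+\bar\omega(-v)+(t-1)L .$$
Averaging over $V$ and using (12), we get
$$M-1\le M(1-1/B)\le(t+16k-15)L=(\alpha-15)L .$$
This contradicts $M=(\alpha-1)L$. ∎

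## 7 Building the library by greedy covering

*Proof of Theorem 3.2(b).* Fix a minimal $\pi$ and keep the notation of Section 6. There are at most $(q(L+1))^g\le e^{2B^2}$ shortcuts. Apply Proposition 6.1 repeatedly to the uniform distribution on those not yet rejected. After $\lfloor2B^{14}\rfloor+1$ rounds none remains. If we finish early, we pad the sequence with zero tests.

For each test $D$ used and each $w$, replace $D(\cdot,w)$ by an approximation $\tilde D(\cdot,w)$ from Lemma 5.1, with $\Lambda=B^{17}$. Let $C$ be the set of steps on which every $\tilde D$ is at most $\frac12$. Then $C$ contains all true steps, and every shortcut has a step outside $C$.

The list in Lemma 5.1 does not depend on $\pi$. Hence, as $\pi$ varies, the logarithm of the number of possible sets $C$ is at most
$$3B^{14}\cdot B\cdot23B^{36}\le B^{52}.$$

We now turn $C$ into a valid function. Let $\kappa(r)$ be the least $w$ with $(r,w)\in C$, or $L+1$ if there is none. Then $\kappa\le\omega$. Define
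$$\pi'(r)=\max_{1\le j\le q}\frac{\max\{\kappa(jr)-1,\,0\}}{j\,(L-g)} .$$
We have $\kappa(jr)-1\le M\pi(jr)\le jM\pi(r)$ and $M/(L-g)=\alpha$. Therefore $\pi'\le\alpha\pi$.

Let $y$ be a solution satisfying (1). The elements $y(r)r$, for $r\in\operatorname{supp}y$, number at most $g$ and sum to $f$. Their $\kappa$-values total more than $L$. Otherwise, after padding with steps $(0,0)$, they would give a shortcut contained in $C$. Taking $j=y(r)$ in the definition of $\pi'$, we get
$$\langle\pi',y\rangle\ge\sum_{r\in\operatorname{supp}y}\frac{\kappa(y(r)r)-1}{L-g}\ge1 .$$
So $\pi'$ is valid. It depends only on $C$, and Observation 2.1(i) completes the proof. ∎

## 8 Consequences for parametric families

The theorems of [15] describe infinitely many functions at once. We show that real parameters do not evade the lower bounds.

Consider $F$ families of periodic, continuous piecewise linear functions, each with at most $n$ pieces and at most $d\ge1$ real parameters. Suppose that the breakpoints, slopes and intercepts are quotients of polynomials of degree at most $\Delta\ge1$ in the parameters. The parameter domains may be arbitrary sets on which these quotients are defined.

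Let $\mathcal L$ consist of all valid functions on $G$ of the form $r\mapsto\pi(jr)$, where $\pi$ belongs to one of the families and $j\in\mathbb Z$. Its *description size* is
$$\sigma=\log F+d\log(qn\Delta).$$

**Corollary 8.1.** *Fix $f$ and $\alpha$, and let $q\to\infty$. If $\mathcal L$ has gap at most $\alpha$, then $\sigma=\Omega(q^{1/(5\alpha)})$. If moreover $\alpha<t+1$, then $\sigma=\Omega(q)$.*

*Proof.* We count sign patterns, as in the sample complexity bounds of Cheng and Basu [6]. For $\psi\in\mathcal L$, put
$$\psi^\flat=\frac{\lfloor q^2\min\{\psi,1\}\rfloor}{q^2(1-1/q)} .$$
This function is valid by (1), and $\psi^\flat\le\psi/(1-1/q)$. So the functions $\psi^\flat$ form a library with gap at most $\alpha/(1-1/q)$.

Within one family, $\psi^\flat$ is determined by $j\bmod q$ and two kinds of comparisons. We compare grid points with breakpoints, and we compare the values of the affine pieces at grid points with the multiples of $q^{-2}$ in $[0,1]$. These comparisons are decided by the signs of $O(nq^3)$ polynomials of degree at most $2\Delta$.

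Any $s$ polynomials of degree at most $D$ in $d$ variables realize at most $(O(sD))^d$ sign vectors [17]. Thus there are $2^{O(\sigma)}$ functions $\psi^\flat$. Apply Theorems 3.2(a) and 3.1(a). ∎

Finally, the libraries of Theorem 3.2(b) cannot in general be assembled from functions with few pieces, however many families we collect.

**Theorem 8.2.** *Let $f$ have denominator $t$. Let $a,b$ be primes with $t<a<b<2a$, and put $q=tab$. Let $\mathcal L$ consist of all functions $r\mapsto\pi(jr)$, where $j\in\mathbb Z$, $jf\notin\mathbb Z$, and $\pi\ge0$ is a periodic, continuous piecewise linear valid function for $R_{jf}(\mathbb R,\mathbb Z)$ with at most $a/4$ pieces. Then the gap of $\mathcal L$ is at least $a/10>\frac1{10}\sqrt{q/(2t)}$.*

*Proof.* Identify $G$ with $\mathbb Z_b\times\mathbb Z_a\times\mathbb Z_t$ so that $f=(0,0,1)$. Let $y$ spread mass $8$ uniformly on $S_1=\{1\}\times\mathbb Z_a\times\mathbb Z_t$ and mass $2$ uniformly on $S_2=\{0\}\times\{1\}\times\mathbb Z_t$.

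In a solution supported on $S_1\cup S_2$, the number of terms from $S_1$ is a multiple of $b$. If it is zero, the number of terms is a positive multiple of $a$. So there are at least $a$ terms. By Observation 2.1(ii), it suffices to show that $y\in P(\mathcal L)$.

Validity gives $\pi(x)+\pi(jf-x)\ge1$ for all $x$. If $a\mid j$, multiplication by $j$ maps $S_2$ uniformly onto the subgroup generated by $jf$. On this subgroup $\pi$ has average at least $\frac12$, which suffices.

If $a\nmid j$, multiplication by $j$ maps $S_1$ uniformly onto at least $a$ equally spaced points of $\mathbb R/\mathbb Z$. The set $\{\pi\ge\frac12\}$ has measure at least $\frac12$ and consists of at most $a/4$ arcs. Each arc contains at most one point fewer than its proportional share. So the set contains at least a quarter of the points, and $\pi$ has average at least $\frac18$ on them. This again suffices. ∎
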